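# What Variable Equivalences Are Worth in Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

`SampleCount` certifies a lower bound on the number of models of a formula. It imposes $s$ variable settings or variable equivalences, each decided by a fair coin, and multiplies the residual count by $2^s$. We determine, to leading order, the largest $s$ that can be guaranteed while keeping a model, given a uniform sampler.

For $n$ variables and $2^{\rho n}$ models, the optimal worst-case value of $s/n$ is $3H^{-1}(\rho)$ up to $\rho\approx0.7035$ and $1-(1-\rho)\log_\varphi2$ beyond. Here $H$ is binary entropy and $\varphi$ is the golden ratio. Without equivalences the value is $2H^{-1}(\rho)$. We also show that any sufficiently small solution density $\mu$ can be certified as $\mu^{1.45}$, whatever the number of variables, and that the original "most balanced" rule is not optimal.

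## 1 Introduction

Gomes, Hoffmann, Sabharwal, and Selman [2007] showed how to get trustworthy lower bounds on model counts from an untrustworthy sampler. Their algorithm, `SampleCount`, uses samples only to choose a question: is $x_i$ true, or are $x_i$ and $x_j$ equal? A fair coin supplies the answer, which is imposed on the formula, and the multiplier doubles. They prove that the bound is correct with high probability. Its quality, and the benefit of equivalences, are left to heuristics and experiments.

We ask how much the equivalences are worth. If the sampler is perfect and the questions are chosen as well as possible, how large a multiplier can be guaranteed?

Table 1 shows the answer. For sparse solution sets, equivalences raise the certified exponent by exactly one half. For dense sets the change is qualitative. At density $e^{-d}$, with $d$ large, setting variables loses on the order of $\sqrt{dn}$ of the $n$ possible doublings in the worst case. With equivalences the loss is $(1+o(1))\,d/\ln\varphi$, independently of $n$, and this constant is optimal.

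**Table 1:** Optimal worst-case $s/n$ for $2^{\rho n}$ models, as $n\to\infty$.

| $\rho$ | 0.25 | 0.50 | 0.75 | 0.90 | 0.99 |
|---|---|---|---|---|---|
| Variables only | 0.083 | 0.220 | 0.429 | 0.632 | 0.882 |
| With equivalences | **0.125** | **0.330** | **0.640** | **0.856** | **0.986** |

Our rule is told a lower bound $M$ on the count and uses $O(n\log n)$ uniform samples at fixed accuracy (Theorem 1). The matching limit holds even for rules that know the entire solution set (Theorem 2). The most-balanced rule can fall exponentially short of the optimum, even with arbitrarily many uniform samples (Theorem 3).

The first row of the table is essentially known. It is the control problem of Lichtenstein, Linial, and Saks [1989], made algorithmic by Etesami, Mahloujifar, and Mahmoody [2020]. The best expected number of fair answers that always leave a model is also twice the randomized Littlestone dimension of Filmus *et al.* [2023]. We know of no earlier counterpart to the second row.

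An equivalence is an XOR of length two. Work on sparse hashing [Zhao *et al.*, 2016; Achlioptas and Theodoropoulos, 2017; Meel and Akshay, 2020] studies longer XORs chosen without consulting samples. For example, the $i$th XOR of Meel and Akshay has length $O(n\log i/i)$. Subspaces defined by settings and equivalences also appear as "projections" in circuit complexity [Paturi *et al.*, 2000].

Our limits concern fair coins with multiplier 2. They do not apply to estimated multipliers [Jerrum *et al.*, 1986] or biased coins [Kroc *et al.*, 2008].

### 1.1 Main Idea

**(a) Three coins per false variable.** Suppose every model has at most $k$ false variables. Setting variables exhausts this budget after about $2k$ coins. An answer $x_i\ne x_j$ also uses one unit of the budget, but leaves open which variable is false. That choice supports an extra coin. This gives $3k$ coins, and we show that no rule gets more.

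**(b) Growing classes.** Suppose the variables are independent with a common bias. We tie them into a class by random equivalences until the signed sum of the class reaches $\pm r$. We then give up one coin and assume the likelier value for the class. The bias determines the best $r$. The worst bias is the one at which $r=1$ and $r=2$ perform equally, and this is where $\varphi$ enters. The bookkeeping by signed sums comes from the majority problem [Saks and Werman, 1991].

**(c) Arbitrary formulas.** By Ramsey's theorem, any large set of variables contains a block that is close to a mixture of distributions as in (b). We play against one component of the mixture. This costs only the logarithm of the block length.

## 2 Preliminaries

Let $S\subseteq\{\pm1\}^n$ be the set of models. A *query* is a remaining variable $x_i$ or a product $x_ix_j$ of two remaining variables. Its *bias* is its mean over the models under consideration.

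To *toss* a query is to constrain it to equal a fresh fair sign and eliminate one of its variables. The assignments satisfying all such constraints form the current *cell*. A *rule* is any procedure, possibly randomized, that repeatedly selects a query to toss or stops. If it stops after $s$ tosses, its *score* is $s$ if the cell meets $S$, and $-\infty$ otherwise.

The estimate $2^s|S\cap\text{cell}|$ is a martingale. By Markov's inequality it exceeds $2^\alpha|S|$ with probability at most $2^{-\alpha}$. Every rule therefore has the correctness guarantee of `SampleCount`, whatever sampler it uses. If the final exact counter contributes at most $R$ models, the estimate lies between $2^{\text{score}}$ and $R\,2^{\text{score}}$.

Our rules also *pin* variables. A pinned value is passed to the sampler, but is not added to the formula and earns no multiplier. The *working set* consists of the models that satisfy all tosses and pins. A *uniform sampler* returns independent uniform elements of it. If the working set stays nonempty, the score equals the number of tosses.

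Put
$$h(p)=-p\ln p-(1-p)\ln(1-p),\qquad L(\lambda)=\ln(1+e^{-3\lambda}),\qquad p_*=\frac1{1+\varphi^3}\approx0.191 .$$
Direct calculation gives
$$h(p)=3\lambda p+L(\lambda)\ \text{ when } p=\frac1{1+e^{3\lambda}},\qquad L(\ln\varphi)=\ln2-\ln\varphi. \tag{1}$$
In particular,
$$\ln2-h(p_*)=(1-3p_*)\ln\varphi. \tag{2}$$
For $1\le M\le2^n$, define $p\in[0,1/2]$ and $d\ge0$ by $M=e^{nh(p)}=2^ne^{-d}$, and set
$$\sigma=\begin{cases}3pn,&p\le p_*,\\ n-d/\ln\varphi,&p\ge p_*,\end{cases}\qquad g=\min(\sigma,n-\sigma).$$
The two cases agree at $p_*$ by (2). In the first case $g\ge\sigma/2$, and in the second $g=d/\ln\varphi$.

We use the following standard level-2 inequality [O'Donnell, 2014, Chapter 9].

**Proposition 1.** *If $A\subseteq\{\pm1\}^m$ has density at least $e^{-D}$, where $D\ge1$, then the biases $\beta_{ij}$ of $x_ix_j$ on $A$ satisfy $\sum_{i<j}\beta_{ij}^2\le e^2D^2$.*

For comparison, we recall the argument for variables only, in the style of Etesami *et al.* Let $\delta=1-2p\in(0,1)$. Go through the variables, tossing those with absolute bias at most $\delta$ and pinning the others to their majority value. The log density of the working set changes by at least $\frac12\ln(1-\delta^2)$ in expectation at a toss, and by at least $\ln(1+\delta)$ at a pin. If $|S|\ge M$, its total change is at most $d=n[\frac12\ln(1-\delta^2)+\delta\operatorname{artanh}\delta]$. So at most $\delta n$ pins are expected, and the expected score is at least $2pn$. Lemma 4 supplies the matching limit.

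## 3 Model Counting with Optimal Use of Equivalences

**Theorem 1.** *For every $\varepsilon>0$ there is a $C$ such that the following holds whenever $g\ge C$. There is a rule that, given $n,M,\varepsilon$ and $O_\varepsilon(n\log n)$ calls to a uniform sampler, scores at least $\sigma-\varepsilon g$ with probability at least $1-\varepsilon$ on every $S$ with $|S|\ge M$.*

The main component is Algorithm 1, which is built from *plays*. A play with integer threshold $r\ge1$ processes an ordered block of $b$ variables by repeating these steps until the block is used up:

1. Open a class with the next variable $y$, and set $W=1$.
2. While $|W|<r$ and the block has a next variable $x$, toss $xy$ and add the outcome to $W$.
3. Pin $y=\operatorname{sign}W$, with $\operatorname{sign}0=1$.

The mirror image, which pins $y=-\operatorname{sign}W$, is also a play. A play ends with an assignment $a$ to the block after some number $t$ of tosses. For a distribution $\pi$, we write $\pi(a)$ for the marginal probability of $a$.

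```
Params: real λ, τ > 0; integers b, N, z
begin
    while at least N variables are unassigned do
        V ← any N unassigned variables
        π̂ ← empirical distribution on V of z samples
        among plays on b variables of V whose outcomes
            all have π̂(a) ≥ τ, select one that
            maximizes E[λ·t + ln π̂(a)]
        carry out that play
end
```
**Algorithm 1:** The block rule

### 3.1 Analysis of the Block Rule

Let $\nu_\theta(a)=\prod_i e^{\theta a_i}/(2\cosh\theta)$. We first analyze a play against this product distribution.

**Lemma 1.** *For $\lambda\ge\ln\varphi$ and $\theta>0$, some threshold $r$ gives*
$$\mathbb E[\lambda t+\ln\nu_\theta(a)]\ge-bL(\lambda)-\lambda .$$
*If $\theta\ge3\lambda/2$, one can take $r=1$.*

*Proof.* Let $W_1,\dots,W_c$ be the final signed sums of the classes. Each processed variable increases $\sum_jW_j^2$ by one in expectation, so $\mathbb E\sum_jW_j^2=b$. All classes have $|W_j|\le r$, with equality except possibly for the last. Hence
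$$\sum_ia_i=\sum_j|W_j|\ge\frac1r\sum_jW_j^2,\qquad b-t=c\le1+\frac1{r^2}\sum_jW_j^2 .$$
It therefore suffices to find $r$ with
$$V_r(\theta,\lambda):=\theta/r+\lambda(1-r^{-2})-\ln(2\cosh\theta)+L(\lambda)\ge0 .$$

We have $V_1=L(\lambda)-\ln(1+e^{-2\theta})$, which settles $\theta\ge3\lambda/2$.

Next, $V_2(3\lambda/2,\lambda)=0$. For $r\ge2$ and $\lambda\ge\ln\varphi$,
$$\partial_\lambda V_r=1-r^{-2}-\frac3{1+e^{3\lambda}}\ge\frac34-3p_*>0 .$$
Put $\theta_*=\frac32\ln\varphi$. For $\theta_*\le\theta\le3\lambda/2$ we get $V_2(\theta,\lambda)\ge V_2(\theta,2\theta/3)=0$.

For $\theta\le\theta_*$, monotonicity lets us assume $\lambda=\ln\varphi$, provided we use $r\ge2$. By (1), we need
$$r\theta-r^2\ln\cosh\theta\ge\ln\varphi=0.48121\ldots \tag{3}$$
For $r=2$, the left side is concave in $\theta$ and equals $\ln\varphi$ at $\theta_*$. It exceeds $0.482$ at $\theta=0.39$, because $\ln\cosh0.39<0.0743$. This covers $[0.39,\theta_*]$.

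The intervals $[0.81/r,\,1.19/r]$ for $r\ge3$ cover $(0,0.39]$. On each, the bound $\ln\cosh\theta\le\theta^2/2$ makes the left side of (3) at least $\frac12-\frac12(0.19)^2>0.4819$. □

The next lemma is a finite form of the theorem of Ryll-Nardzewski [1957] on spreadable sequences.

**Lemma 2.** *For all $b\ge2$ and $\tau>0$ there is an $N$ with the following property. For every distribution $\pi$ on $\{\pm1\}^N$ there are $b$ coordinates and a random variable $P\in[0,1]$ such that*
$$\left|\pi(a)-\mathbb E\,P^j(1-P)^{b-j}\right|\le\tau$$
*for every assignment $a$ to these coordinates, where $j$ is the number of plus signs in $a$.*

*Proof.* Take $\xi>0$ small and $\ell=\lceil1/\xi\rceil$. Color each pair of coordinates by its rounded correlation $\mathbb Ex_ix_j$, and each increasing $b$-tuple by its rounded joint law. For large $N$, two applications of Ramsey's theorem give $b\ell$ coordinates on which all correlations lie in one interval $[c,c+\xi]$ and the laws of all increasing $b$-tuples agree pointwise within $\xi$.

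Split these coordinates into $b$ consecutive segments of length $\ell$, with averages $Y_1,\dots,Y_b$. Then $\mathbb EY_i^2\le c+\xi+2/\ell$, and $\mathbb EY_1Y_i\ge c$ for $i\ne1$. Thus $\mathbb E(Y_i-Y_1)^2\le6\xi$.

If one coordinate is picked uniformly from each segment, the probability of seeing $a$ is $\mathbb E\prod_i(1+a_iY_i)/2$. Replacing every $Y_i$ by $Y_1$ changes this by at most $b\sqrt{6\xi}/2$. Replacing the random pick by any fixed pick changes it by at most $\xi$. Take $P=(1+Y_1)/2$ and $\xi$ small enough. □

**Lemma 3.** *For all $\eta>0$ and $\Lambda\ge\ln\varphi$ there are $b\ge1/\eta$, $N$, and $\tau>0$ with the following property. For every $\lambda\in[\ln\varphi,\Lambda]$ and every distribution $\pi$ on $\{\pm1\}^N$, some play on $b$ coordinates has $\pi(a)\ge\tau$ for all its outcomes, and*
$$\mathbb E[\lambda t+\ln\pi(a)]\ge-(L(\lambda)+\eta)\,b .$$

*Proof.* Let $q=1/(1+e^{3\Lambda})$. Choose $b\ge\max(1/q,1/\eta)$ with $\Lambda+\ln(8b^2)\le\eta b$. Apply Lemma 2 with $\tau=q^b/(8b^2)$. Since mirror plays are allowed, we may assume $\Pr[P\ge1/2]\ge1/2$.

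Cut $[1/2,1]$ into $b^2$ equal intervals. One of them contains $P$ with probability at least $1/(2b^2)$. Write its midpoint as $e^\theta/(2\cosh\theta)$, and use the play of Lemma 1.

For every outcome $a$, each factor of $\nu_\theta(a)$ is at least $q$. Indeed, if $\theta\ge3\lambda/2$ then $r=1$ and $a$ has only plus signs. Otherwise $1/(1+e^{2\theta})\ge q$.

Moving from the midpoint to any point of the interval therefore changes each factor by a relative amount at most $1/(4b^2q)\le1/(4b)$. The product falls by less than half, so
$$\pi(a)\ge\frac{\nu_\theta(a)}{4b^2}-\tau\ge\frac{\nu_\theta(a)}{8b^2}\ge\tau .$$
Lemma 1 and the choice of $b$ finish the proof. □

**Proposition 2.** *Fix $\eta$ and $\Lambda$, take $b,N,\tau$ from Lemma 3, and let $z=\lceil4\cdot3^N/\tau\rceil$. For $n\ge n_0(\eta,\Lambda)$, any $\lambda\in[\ln\varphi,\Lambda]$, and any nonempty $S$, Algorithm 1 uses at most $zn$ uniform samples and, with probability at least $1-\eta$, achieves*
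$$\lambda\cdot\mathrm{score}\ge\ln|S|-nL(\lambda)-5\eta n .$$

*Proof.* Lemma 3 applies to each empirical distribution. Every outcome of the selected play has occurred in a sample, so the working set stays nonempty.

The number of rounds $T\le n/b$ is deterministic. In round $j$, let $\pi_j$ and $\hat\pi_j$ be the true and empirical distributions, and let $a_j,t_j$ be the outcome and number of tosses. Fewer than $N$ variables are unassigned at the end, so
$$|S|\prod_j\pi_j(a_j)\le2^N. \tag{4}$$

The terms $\lambda t_j+\ln\hat\pi_j(a_j)$ lie in $[\ln\tau,\Lambda b]$. Lemma 3 and Azuma's inequality give, with probability $1-o(1)$,
$$\lambda\cdot\mathrm{score}+\sum_j\ln\hat\pi_j(a_j)\ge-nL(\lambda)-2\eta n. \tag{5}$$

It remains to compare $\hat\pi_j$ with $\pi_j$. If $\hat\pi(a)\ge\tau$, then
$$\frac{\hat\pi(a)}{\pi(a)}\le2+\frac{4(\hat\pi(a)-\pi(a))^2}{\tau\,\pi(a)} ,$$
because a ratio above 2 implies $(\hat\pi(a)-\pi(a))^2\ge\tau\hat\pi(a)/4$. For each fixed partial assignment with $\pi(a)>0$, the last term has mean at most $4/(\tau z)$. There are at most $3^N$ partial assignments. Hence $\hat\pi_j(a_j)/\pi_j(a_j)$ has mean at most 3 given the earlier rounds. By Markov's inequality, with probability at least $1-(3/4)^T$,
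$$\sum_j\ln\frac{\hat\pi_j(a_j)}{\pi_j(a_j)}\le T\ln4\le2\eta n .$$
Combine this with (4), (5), and $N\ln2\le\eta n$. □

An error of $\eta n$ is too large when $d$ or $pn$ is much smaller than $n$. The next two subsections handle these ranges.

### 3.2 Dense Formulas

The *shrinking rule* picks a uniformly random pair of remaining variables and draws two samples. If the samples disagree on the product of the pair, it tosses that product. Otherwise it tries again.

**Proposition 3.** *Let $0<\eta\le1/2$, $K=120/\eta^2$, $d\ge2/\eta$, and $m_0=\lceil Kd\rceil<n$. Suppose $S$ has density at least $e^{-d}$ and the sampler is uniform. With probability at least $1-2\eta$, the shrinking rule reaches $m_0$ variables within $4n/\eta$ attempts, and the density is then at least $e^{-(1+\eta)d}$.*

*Proof.* Write $e^{-D}$ for the density when $m$ variables remain. For the analysis, stop when $m=m_0$ or $D>2d$. Before that time, Proposition 1 shows that the bias $\beta$ of a random pair satisfies
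$$\mathbb E\beta^2\le u_m:=\frac{60d^2}{m(m-1)}\le\frac12 .$$
A pair is accepted with probability $(1-\beta^2)/2$, so each attempt succeeds with probability at least $1/4$. By Markov's inequality, more than $4n/\eta$ attempts are made with probability at most $\eta$.

A toss multiplies the density by $1+\beta$ or $1-\beta$ with equal probability. Using $-(1-x)\ln(1-x)\le x$, the expected increase of $D$ at the next toss is
$$\frac{\mathbb E\left[-\frac14(1-\beta^2)\ln(1-\beta^2)\right]}{\mathbb E[(1-\beta^2)/2]}\le u_m .$$
The total increase $\Delta$ thus has $\mathbb E\Delta\le\sum_{m>m_0}u_m\le60d/K$.

The density is a martingale, so $\mathbb Ee^{-\Delta}=1$. Apply Markov's inequality to the nonnegative variable $\Delta+e^{-\Delta}-1$:
$$\Pr[\Delta>\eta d]\le\frac{60d/K}{\eta d-1}\le\eta .$$
If $\Delta\le\eta d$, then $D\le(1+\eta)d<2d$, so the process stopped at $m_0$. □

### 3.3 Sparse Formulas

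**Proposition 4.** *For $0<\eta\le1/10$ there are $p_0>0$ and $k_0$ with the following property. If $p\le p_0$ and $k=pn\ge k_0$, there is a rule using $O_\eta(n\log n)$ uniform samples that scores at least $(3-22\eta)k$, with probability at least $1-\eta$, whenever $|S|\ge e^{nh(p)}$.*

*Proof.* Let $u=\eta p$. Run at most $\lceil3k\rceil$ rounds, each with $O(u^{-1}\log n)$ samples. By Chernoff bounds, with probability $1-o(1)$ the following hold in every round, for every assignment $a$ to at most two variables:
$$\hat\pi(a)\ge u\ \Rightarrow\ \pi(a)\ge\hat\pi(a)/2,\qquad\hat\pi(a)<u\ \Rightarrow\ \pi(a)\le2u .$$

In each round, orient the unassigned variables so that $+1$ is the empirical majority value. Let $x_i$ have the largest empirical frequency of $-1$, and take the first applicable action.

1. If this frequency is at least $1/4$, toss $x_i$.
2. If some $j$ has $\hat\pi(x_i=1,x_j=-1)\ge u$, toss $x_ix_j$. On outcome $+1$, pin $x_i=1$. On outcome $-1$, also toss $x_i$.
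3. Otherwise, or if no variable is left, stop.

In action 2, the choice of $i$ gives $\hat\pi(x_i=-1,x_j=1)\ge u$ and $\hat\pi(x_i=x_j=1)\ge1/2$. So a round with one toss keeps at least $1/8$ of the working set, and a round with two tosses keeps at least $u/2$ of it.

Let $T$ count the rounds with a toss, and $U$ those with two. The score is $T+U$. If $T\ge3k$ we are done, so suppose the rule stopped at action 3.

If any variable is left, at least $3/8$ of the working set has $x_i=1$. Within that part, each other variable equals $-1$ with probability at most $6u$. By subadditivity of entropy, the working set has log size at most $nh(6u)+1$. This also holds if no variable is left. Hence
$$U\ln(1/u)\ge nh(p)-nh(6u)-1-3k\ln8 .$$
As $p\to0$, the right side divided by $k\ln(1/u)$ tends to $1-6\eta$, uniformly in $k\ge1$. Thus $U\ge(1-7\eta)k$ if $p_0$ is small.

The pair tosses have independent fair outcomes. With probability tending to one as $k\to\infty$, collecting $(1-7\eta)k$ outcomes $-1$ takes at least $(2-15\eta)k$ of them. So $T+U\ge(3-22\eta)k$. □

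### 3.4 Proof of Theorem 1

For $p\le p_0$, use Proposition 4 with $\eta$ small relative to $\varepsilon$. We may assume $p_0\le p_*$.

For $p_0\le p\le p_*$, use Algorithm 1 with $\lambda=\frac13\ln\frac{1-p}p$. This value is at least $\ln\varphi$ and is bounded in terms of $p_0$. By (1), $\ln M-nL(\lambda)=3\lambda pn$. Proposition 2 gives score at least $3pn-5\eta n/\ln\varphi$, and we take its $\eta$ small relative to $\varepsilon p_0$.

For $p\ge p_*$, first apply Proposition 3 if $n>m_0$, giving up after $4n/\eta$ attempts. With probability at least $1-2\eta$, this leaves $m=\min(n,m_0)\le(K+1)d$ variables and density at least $e^{-(1+\eta)d}$. Note that $m\ge d$ is large. Now run Algorithm 1 with $\lambda=\ln\varphi$ and accuracy $\eta/(5K+5)$. By Proposition 2 and (1), with probability at least $1-\eta$ it adds at least $m-(1+2\eta)d/\ln\varphi$ tosses. The total score is then at least
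$$n-(1+2\eta)\,d/\ln\varphi ,$$
which suffices when $\eta\le\min(\varepsilon/3,1/2)$. □

The last argument needs only that $d$ is large. So every sufficiently small density $\mu=e^{-d}$ can be certified as $\mu^{(1+\varepsilon)\log_\varphi2}$, with probability at least $1-\varepsilon$, from $O_\varepsilon(n)$ uniform samples. Here $\log_\varphi2=1.4404\ldots$

## 4 Limits of Every Rule

**Theorem 2.** *For every $\varepsilon>0$ there is a $C$ such that the following holds whenever $g\ge C$. There is a set $S$ with $|S|\ge M$ on which every rule scores at most $\sigma+\varepsilon g$ with probability at least $1-\varepsilon$.*

Let $\Sigma$ be the sum of some of the original variables. On a cell it has the form $w_0+\sum_iw_iy_i$, where the $y_i$ are the remaining variables. After negating variables as needed, the *weights* $w_i$ for $i\ge1$ are nonnegative integers. A variable of weight zero is *null*.

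**Lemma 4.** *Suppose a cell has $f$ null variables, and the maximum of $\Sigma$ on it is at most $2k+\min_S\Sigma$. For any $v>0$ and any rule started in this cell, the probability of making at least $f+3k+v$ further tosses and keeping a model is at most $\exp(-v^2/(4k+2v))$. For rules without equivalences, $3k$ can be replaced by $2k$.*

*Proof.* Call a toss *idle* if its query involves a null variable, and *live* otherwise. An idle toss reduces the number of null variables by one.

Each live toss has one *bad* outcome. For a query $y_i$, this is $-1$, which lowers the maximum of $\Sigma$ by $2w_i\ge2$. For a query $y_iy_j$, it is again $-1$, which lowers the maximum by $2\min(w_i,w_j)\ge2$ and leaves a variable of weight $|w_i-w_j|$. Only bad outcomes of pair queries create null variables, at most one each.

A run that keeps a model therefore has at most $k$ bad outcomes and at most $f+k$ idle tosses. Without equivalences it has at most $f$ idle tosses. To reach the stated length, it must see at most $k$ bad outcomes in its first $\lceil2k+v\rceil$ live tosses. Hoeffding's inequality gives the bound. □

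*Proof of Theorem 2.* For $q\le p_*$, let $B(m,q)\subseteq\{\pm1\}^m$ consist of the strings with at most $k=\lceil qm+\sqrt{qm}\rceil$ minus signs. We have $\binom mk\ge e^{mh(k/m)}/\sqrt{8k}$, and $h'\ge1$ on $(0,1/4]$. So $|B(m,q)|\ge e^{mh(q)}$ once $qm$ is large.

If $p\le p_*$, take $S=B(n,p)$ and apply Lemma 4 to the sum of all variables. Here $f=0$ and $3k=\sigma+O(\sqrt g)$.

If $p\ge p_*$, let $m=\lfloor d/(\ln2-h(p_*))\rfloor\le n$ and take $S=B(m,p_*)\times\{\pm1\}^{n-m}$. Then $|S|\ge M$. Apply Lemma 4 to the sum of the first $m$ variables. By (2),
$$f+3k=n-(1-3p_*)m+O(\sqrt m)=\sigma+O(\sqrt g).$$

In both cases $k=O(g)$. Taking $v=\varepsilon g/2$ makes the failure probability $e^{-\Omega_\varepsilon(g)}$. □

For fixed $\rho\in(0,1)$ this probability is exponentially small in $n$. Averaging over buckets, as Gomes *et al.* propose, therefore cannot improve the exponent while both the bucket size and the residual count are $e^{o(n)}$.

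Lemma 4 also applies to one-hot encodings. In the direct encoding of Latin squares of order $\ell$, every model has $\ell^2$ true variables. With high probability no rule scores more than $(3+o(1))\ell^2$, although the binary logarithm of the count grows like $\ell^2\log_2\ell$.

## 5 The Most-Balanced Rule Is Not Optimal

The original rule tosses a query of smallest absolute empirical bias. On the following sets, it only ever builds weights that are powers of two.

**Theorem 3.** *Let $\varepsilon>0$. For large even $n$ there are sets $S$ of size $e^{(h(1/3)+o(1))n}$ with the following property. Using $z$ uniform samples per step, where $z/\log n\to\infty$, the most-balanced rule scores at most $(0.875+\varepsilon)n$ with probability $1-o(1)$. For sets of this size, $\sigma>0.882\,n$.*

*Proof.* The value of $\sigma$ follows from its definition. Fix $0<\gamma<\min(\varepsilon/3,1/6)$. Let $\Sigma=\sum_ix_i$, and put each point into $S$ independently with probability
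$$\psi=\exp\left(-\frac{(\Sigma-n/3)^2}{2\sqrt n}\right).$$
With probability $1-o(1)$, every point of $S$ has $|\Sigma-n/3|\le2n^{3/4}$, and $S$ has the stated size.

*Biases.* Call a cell *regular* if $w_0=0$, all weights lie in $\{0,1,2,4\}$, and their total is at least $(1/3+\gamma)n$. In a regular cell, let $\theta$ solve
$$\sum_iw_i\tanh(\theta w_i)=n/3-\theta\sqrt n=:\bar\Sigma .$$
For $\theta\ge0$, the left side lies between $(1/3+\gamma)n\tanh\theta$ and $4\theta n$. So $\theta$ lies in a compact subinterval of $(0,\infty)$ that depends only on $\gamma$.

Let $\nu$ be the product distribution with $\mathbb Ey_i=\tanh(\theta w_i)$. Completing the square shows that, on the cell,
$$\psi(y)\ \propto\ \nu(y)\exp\left(-\frac{(\Sigma-\bar\Sigma)^2}{2\sqrt n}\right). \tag{6}$$
Taking the modal number of plus signs for each of the three positive weights gives $\nu(|\Sigma-\bar\Sigma|\le14)\ge(n+1)^{-3}$. Hence all but an $o(1)$ fraction of the $\psi$-mass has $|\Sigma-\bar\Sigma|\le n^{1/3}$. There, changing two variables multiplies the last factor of (6) by $1+o(1)$. So the $\psi$-weighted biases of $y_i$ and $y_iy_j$ are
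$$\tanh(\theta w_i)+o(1)\qquad\text{and}\qquad\tanh(\theta w_i)\tanh(\theta w_j)+o(1). \tag{7}$$

A regular cell has at least $n/12$ variables, so every atom of $\nu$ has mass $e^{-\Omega(n)}$. Thus $e^{\Omega(n)}$ points have $|\Sigma-\bar\Sigma|\le14$, and each has $\psi\ge e^{-O(\sqrt n)}$. The cell therefore has total $\psi$-mass $e^{\Omega(n)}$. There are only $e^{O(n\log n)}$ cells. Chernoff and union bounds show that, with probability $1-o(1)$, (7) holds for the actual models in every regular cell. Fix such an $S$.

*The run.* With probability $1-o(1)$, all empirical biases are accurate to $o(1)$. By (7), in a regular cell the rule makes an idle toss if there is a null variable. Otherwise it merges two variables of smallest weight.

It therefore first makes $n/2$ merges of two variables of weight 1. Each produces weight 2 or weight 0 with equal probability. This leaves total weight $n/2+o(n)$, carried by $n/4+o(n)$ variables of weight 2.

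It then merges variables of weight 2. Each merge lowers the total weight by 4 with probability $1/2$. The total drops below $(1/3+\gamma)n$ after $(1/12-\gamma/2)n+o(n)$ merges, before weight 2 is exhausted.

Half of all merges, up to $o(n)$, are followed by an idle toss. The number of tosses so far is thus at most
$$\tfrac32\left(\tfrac12+\tfrac1{12}\right)n+o(n)=\tfrac78n+o(n).$$
Lemma 4, with $f\le1$ and $k=\gamma n/2+o(n)$, allows at most $2\gamma n$ further tosses with probability $1-o(1)$. □

## 6 Conclusion

We determined, to leading order, the best worst-case multiplier that fair coins on variables and equivalences can certify with a uniform sampler. The shrinking rule and the sparse rule are simple to implement. The constants of the block rule come from Ramsey's theorem and are far too large for practice, and we have run no experiments. Finding a practical optimal rule remains open, as does the exact worst case of the most-balanced rule.

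The optimal curve has appeared in another setting. With $x=\sigma/(3n)$, the quantity $1-\rho$ equals $1-H(x)$ up to $x=p_*$ and $(1-3x)\log_2\varphi$ beyond. This is the optimal rate of binary codes with feedback that correct a fraction $x$ of errors [Berlekamp, 1964; Zigangirov, 1976]. We know of no reduction between the two problems.

## References

[Achlioptas and Theodoropoulos, 2017] D. Achlioptas and P. Theodoropoulos. Probabilistic model counting with short XORs. In *SAT*, 2017.

[Berlekamp, 1964] E. R. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.

[Etesami *et al.*, 2020] O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In *SODA*, 2020.

[Filmus *et al.*, 2023] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In *COLT*, 2023.

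[Gomes *et al.*, 2007] C. P. Gomes, J. Hoffmann, A. Sabharwal, and B. Selman. From sampling to model counting. In *IJCAI*, pg. 2293–2299, 2007.

[Jerrum *et al.*, 1986] M. R. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Comput. Sci.*, 43:169–188, 1986.

[Kroc *et al.*, 2008] L. Kroc, A. Sabharwal, and B. Selman. Leveraging belief propagation, backtrack search, and statistics for model counting. In *CPAIOR*, 2008.

[Lichtenstein *et al.*, 1989] D. Lichtenstein, N. Linial, and M. Saks. Some extremal problems arising from discrete control processes. *Combinatorica*, 9:269–287, 1989.

[Meel and Akshay, 2020] K. S. Meel and S. Akshay. Sparse hashing for scalable approximate model counting: Theory and practice. In *LICS*, 2020.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

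[Paturi *et al.*, 2000] R. Paturi, M. Saks, and F. Zane. Exponential lower bounds for depth three Boolean circuits. *Computational Complexity*, 9:1–15, 2000.

[Ryll-Nardzewski, 1957] C. Ryll-Nardzewski. On stationary sequences of random variables and the de Finetti's equivalence. *Colloq. Math.*, 4:149–156, 1957.

[Saks and Werman, 1991] M. Saks and M. Werman. On computing majority by comparisons. *Combinatorica*, 11:383–387, 1991.

[Zhao *et al.*, 2016] S. Zhao, S. Chaturapruek, A. Sabharwal, and S. Ermon. Closing the gap between short and long XORs for model counting. In *AAAI*, 2016.

[Zigangirov, 1976] K. Sh. Zigangirov. On the number of correctable errors for transmission over a binary symmetrical channel with feedback. *Problems Inform. Transmission*, 12:85–97, 1976.
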